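# Rational Program Synthesis: The Limits of Reducing to a Single Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akshay, Chakraborty, Govind and Joshi synthesize programs with rational inputs and outputs from non-linear real arithmetic specifications by reducing them to specifications with one output. We bound what such reductions can achieve on typical inputs. Our programs perform field operations, take denominators, and round real roots of bounded-degree polynomials to integers, all at unit cost. They may branch on arbitrary conditions for free. In this model, every single-output specification is solved in constant time.

We prove that, for a fixed program and specification, on all but a fraction $2^{-\sqrt n}$ of a box of $n$-bit inputs, any solution found in $o(\log\log n)$ steps is the value of a tuple of rational functions that satisfies the specification on a whole region of inputs. So a system of equations either has a solution in rational functions, or is solved in $o(\log\log n)$ steps on a vanishing fraction of inputs. Sums of two and of four squares are of the second kind. For every specification, we also determine the supremum of the asymptotic fraction of the unit cube that loop-free programs can solve. Unit-cost continued fractions and modular inverses are outside the model.

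## 1 Introduction

Given a specification $\varphi(\mathbf X,\mathbf Y)$ in non-linear real arithmetic (NRA), rational program synthesis asks for a program that maps each rational input to a rational output satisfying $\varphi$, and returns $\bot$ if there is none. Akshay et al. [1] introduced this problem and related it to Hilbert's tenth problem over $\mathbb Q$. They solve the single-output case using real root isolation and the rational root theorem. For several outputs, their Algorithm 2 builds a decision list. Each branch fixes all outputs but one to constants and calls the single-output solver.

To see what this misses, consider $y_1^2+y_2^2=x$. If the first model found is $x=y_1=y_2=0$, the branches solve $y_i^2=x$. Their real precondition is $x\ge0$, so the algorithm stops, and the program returns $\bot$ on $x=2$. Thus early termination does not imply completeness when preconditions are computed over the reals, contrary to the guarantee in [1, Sect. 4.3].

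There are many natural repairs. A program could chain solver calls, let the fixed outputs depend on the input, inspect numerators and denominators, or round intermediate results. These do help: taking $y_1=\lfloor\sqrt x\rfloor$ already solves about $H^{3/4}$ of the integers below $H$. This leads to the following question.

> Which specifications can be solved, on a non-negligible share of inputs, by a few calls to a single-output solver combined with arithmetic, rounding, greatest common divisors and arbitrary tests?

Our contributions are as follows.

1. *A general lower bound* (Theorem 3, Corollary 4). Outside a sparse set of inputs, $o(\log\log n)$ such steps find only solutions that come from rational functions. Here the solver is implemented by rounding (Proposition 2). The bound therefore applies to every reduction in our model that must work with any correct solver.
2. *Consequences* (Section 3).
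   - Systems of equations obey a zero–one law (Theorem 5).
   - For every specification, decision lists of rational functions approach the best asymptotic coverage of loop-free programs (Theorem 6).
   - Writing an $n$-bit integer as a sum of two or four rational squares takes $\Omega(\log\log n)$ steps for almost every integer that is such a sum (Example 7).

**Related work.** Mansour, Schieber and Tiwari proved lower bounds for computations with arithmetic and floor: $\Omega(\log\log n)$ for the gcd [16] and $\Omega(\sqrt{\log n})$ for recognizing squares [17]. See also van den Dries and Moschovakis [6]. We borrow from this work the idea of restricting the input until rounding becomes a rational function. Those are worst-case bounds, and both problems cost $O(1)$ in our model. We know of no earlier bound of this kind that allows both gcds and rounded algebraic functions.

Hilbert's irreducibility theorem [21] says that an equation in one output with no rational-function solution is solvable for few inputs. It implies that one existential quantifier does not suffice to define all Diophantine sets over $\mathbb Q$ [5]. Theorem 3 extends this kind of conclusion to nested rounding, where solutions may exist for every input but cannot be reached quickly.

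Recent preprints show that Hilbert's tenth problem over $\mathbb Q$ is undecidable [18, 2], which rules out complete synthesis in general. This does not explain the difficulty with few outputs. Equations in two unknowns are decidable given effective Mordell and finiteness of Tate–Shafarevich groups [8, Prop. 4.2], and four squares can be found in randomized polynomial time [19].

Our proof approximates algebraic functions by polynomials on short boxes, as in [4]. It then passes to progressions on which a polynomial is nearly constant modulo 1, as in [9] and [10, Lemma 2.2]. The usual argument for this loses a power of the length for each degree. Lemma 10 obtains an exponent polynomial in the degree, by combining Vinogradov's method with a dichotomy in the style of [11].

## 2 Preliminaries and Problem Statement

We write $[L]=\{0,\dots,L-1\}$, $e(\theta)=\exp(2\pi i\theta)$, and $\|\theta\|$ for the distance from $\theta$ to $\mathbb Z$. The symbol $\mathbb E$ denotes an average, and logarithms are natural. The *height* of a fraction $u/v$ in lowest terms is $\max(|u|,|v|)$.

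A *specification* $\varphi(\mathbf X,\mathbf Y)$ is a Boolean combination of polynomial inequalities with rational coefficients. It has $m\ge1$ inputs $\mathbf X$. A *solution at* $x\in\mathbb Q^m$ is a rational tuple $y$ with $\varphi(x,y)$.

**Form of the programs.** We record only the values that a run computes, and ignore how it chooses them.

**Definition 1.** Let $\mathcal C\subset\mathbb Q$ and $d\ge2$. A *$(\mathcal C,d)$-derivation* from $x\in\mathbb Q^m$ is a list that starts with $x_1,\dots,x_m$. Each *step* appends one of the following:

- (a) an element of $\mathcal C$, or the sum, difference, product or quotient of two earlier entries;
- (b) the denominator of an earlier entry in lowest terms;
- (c) $\lfloor\rho\rfloor$, where $\rho$ is a real root of a nonzero polynomial $u_0+\dots+u_\ell z^\ell$ whose coefficients are earlier entries, with $\ell\le d$.

A tuple is *derivable in $T$ steps* if all its coordinates occur in one derivation with at most $T$ steps.

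An *extended program* is a finite imperative program whose assignments use these operations. Its guards may be arbitrary predicates, even undecidable ones. The *cost* of a run is the number of assignments executed. The program *solves* $x$ if it returns a solution at $x$. For a fixed program, a run of cost $t$ gives a derivation with $O(t)$ steps, with $d$ and a finite $\mathcal C$ independent of the run. Floor, remainder and gcd all cost $O(1)$.

Every program in the grammar of [1] is an extended program. That grammar has no division, so its values stay in the ring generated by the inputs and constants, and it cannot realize $xy=1$. Our upper bounds use division.

**Proposition 2.** *For every single-output specification, some loop-free extended program returns a solution whenever one exists, and $\bot$ otherwise.*

*Proof.* We follow [1, Algorithm 1]. Substitute the input, multiply the polynomials that remain nonconstant, and clear denominators using (b). This gives $p=\sum_{i\le\ell}c_iz^i\in\mathbb Z[z]$, with $c_\ell\ne0$ and $\ell$ bounded. For a real root $\rho$ and any computed $M\neq0$, step (c) applied to $\sum c_iM^{\ell-i}z^i$ yields $\lfloor M\rho\rfloor$.

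Take $M=(1+\sum c_i^2)^\kappa$. For a suitable constant $\kappa$, distinct real roots of $p$ differ by more than $1/M$ [20]. The program tests $0$ and, for each real root $\rho$, the numbers
$$\lfloor c_\ell\rho\rfloor/c_\ell,\qquad(\lfloor M\rho\rfloor+1)/M,\qquad\lfloor\rho\rfloor-1 .$$
By the rational root theorem, these include every rational root. They also meet every open interval into which the roots cut $\mathbb R$. The truth value of the specification is constant on each such interval. ∎

So we may also allow unit-cost calls to this solver, for finitely many single-output specifications, on any computed arguments.

**Problem statement.** An *input box of side $H$* is a set
$$\Big\{\Big(\frac{a_1+k_1}{b_1},\dots,\frac{a_m+k_m}{b_m}\Big):k\in[H]^m\Big\},$$
with integers $|a_i|\le H$ and $1\le b_i\le H$. Examples are $[H]^m$ and $\frac1H[H]^m$. The *cell* of a point $x$ of the box is $x+\prod_i[0,1/b_i]\subset\mathbb R^m$.

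A *section* of $\varphi$ on $\Omega\subset\mathbb R^m$ is a tuple $s\in\mathbb Q(\mathbf X)^{|\mathbf Y|}$ that is defined, and satisfies $\varphi(x',s(x'))$, at every $x'\in\Omega$. A solution $y$ at $x$ is *parametric* if $y=s(x)$ for some section $s$ on the cell of $x$. Otherwise it is *sporadic*. Evaluating a section needs no solver, so we ask how often a short computation can reach a sporadic solution.

## 3 Lower Bounds and Characterizations

**Theorem 3.** *For every $m$ there is $C\ge2$ with the following property. Let $\varphi$ have $m$ inputs. Let $d\ge2$ bound its number of outputs and the number and degrees of its polynomials. Let*
$$T\ge1,\qquad E=d^{\,C^T},\qquad\log H\ge E^2,$$
*and let $\mathcal C$ be a set of at most $H^{1/E}$ rationals of height at most $H^d$. Then, in any input box of side $H$, at most $H^{m-1/E}$ inputs have a sporadic solution that is $(\mathcal C,d)$-derivable in $T$ steps.*

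We prove this in Section 4, and first draw the consequences.

**Corollary 4.** *Fix a specification and an extended program.*

1. *There is $\kappa>0$ such that, for large $n$, the program returns a sporadic solution at cost at most $\kappa\log\log n$ on at most a fraction $2^{-\sqrt n}$ of any input box of side $2^n$.*
2. *If the program is loop-free, there is $\varepsilon>0$ such that, for large $H$, it returns a sporadic solution on at most a fraction $H^{-\varepsilon}$ of any input box of side $H$.*

*Proof.* For part 1, take $T=\lfloor\log\log n/(2\log C)\rfloor$. Then $E\le d^{\sqrt{\log n}}=n^{o(1)}$. So Theorem 3 applies for large $n$, and bounds the fraction by $2^{-n/E}\le2^{-\sqrt n}$. In part 2, $T$ and $E$ are constants. ∎

**Theorem 5.** *Let $\varphi$ be a conjunction of polynomial equations.*

1. *If the equations have a solution in $\mathbb Q(\mathbf X)^{|\mathbf Y|}$, then a loop-free program using only field operations solves all but a fraction $O(1/H)$ of any input box of side $H$.*
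2. *Otherwise every solution is sporadic, so the bounds of Corollary 4 apply to all solutions returned.*

*Proof.* In the first case, evaluate the rational functions. This fails only on the zero set of their denominators, which has density $O(1/H)$. In the second case, no cell has a section: a cell has nonempty interior, so a section on it would satisfy the equations identically. ∎

With inequalities, intermediate fractions occur. Let $U_\varphi$ be the union of all open sets on which $\varphi$ has a section, and let $v_\varphi$ be the volume of $U_\varphi\cap[0,1]^m$. Let $\mathrm{cov}_H$ be the fraction of $\frac1H[H]^m$ that a program solves.

**Theorem 6.** *Let $\varphi$ be any specification. Every loop-free extended program has $\mathrm{cov}_H\le v_\varphi+H^{-\varepsilon}$ for some $\varepsilon>0$ and all large $H$. Conversely, for every $\delta>0$, some finite decision list of rational functions has $\lim_H\mathrm{cov}_H\ge v_\varphi-\delta$.*

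*Proof.* The cells tile $[0,1]^m$. If $x$ has a parametric solution, the interior of its cell lies in $U_\varphi$. So there are at most $v_\varphi H^m$ such inputs, and Corollary 4 bounds the other inputs solved.

For the converse, there are countably many tuples $s$ of rational functions. The sets on which they are defined and satisfy $\varphi$ cover $U_\varphi$. Finitely many of these sets cover volume at least $v_\varphi-\delta$ in the cube, and the program tries the corresponding tuples in turn. The set it solves is semialgebraic, hence Jordan measurable in the cube, so $\mathrm{cov}_H$ tends to its volume. ∎

**Example 7.** The equation $y_1^2+\dots+y_r^2=x$ has no solution in $\mathbb Q(x)$, since such an identity would fail at negative $x$.

For $r=4$, every $x\in[2^n]$ has a solution. For $r=2$, a fraction $\Omega(1/\sqrt n)$ does, by Landau's theorem. In both cases, an extended program that realizes the specification has cost $\Omega(\log\log n)$ on almost all of these solvable inputs.

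Unrealizability is not the cause. For $r=4$, adding the disjunct $x<0$ makes the specification realizable and changes nothing on these cells.

**Remark 8.**

1. *Long decision lists.* The set $\mathcal C$ may depend on $H$. Suppose a decision list has branches of $T$ steps, for fixed $T$, and constants of height at most $H^d$. For large $H$, it needs more than $H^{1/E}/T$ branches to return sporadic solutions on more than $H^{m-1/E}$ inputs. This is exponential in the input length.
2. *The bound on constants is needed.* With unrestricted constants and integer division, any finite table can be looked up in $O(1)$ steps [15, Cor. 6].
3. *The saving cannot be a fixed power.* Subtracting the largest square $r$ times reaches $0$ for $\Omega_r(H^{1-2^{-r}})$ integers below $H$. This follows by induction: $a^2+x'$ qualifies whenever $\sqrt H/2\le a\le\sqrt H-1$ and $x'<\sqrt H$ qualifies for $r-1$.

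## 4 Proof of the Lower Bound

We follow the derivations of many inputs at once. At each step we shrink the set of inputs so that every entry remains a rational function of the input.

Implied constants in this section depend only on $m$. We use three standard facts about polynomials of degree at most $N$, where $N\ge2$, in at most $2m$ variables.

- **(F1)** The zeros of a nonzero polynomial have density at most $N/K$ in a cube of side $K$.
- **(F2)** Each coefficient, multiplied by $(N!)^{2m}$, is an integer combination of the values at points with coordinates in $\{0,\dots,N\}$. The weights have size $2^{N^{O(1)}}$. This is Lagrange interpolation.
- **(F3)** If a nonzero integer polynomial has coefficients bounded by $B$, its factors over $\mathbb Z$ have coefficients bounded by $2^{O(N)}B$. This is Gelfond's inequality [3, Lemma 1.6.11].

### 4.1 Rounding a polynomial

The following is Vinogradov's estimate with its dependence on the degree made explicit. We derive it in Appendix A.

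**Lemma 9.** *Let $N,M\ge2$, $1\le\ell\le N$ and $1\le U\le M^{2^N}$. Let $G$ be a real polynomial of degree at most $\ell$ in at most $2m$ variables. Suppose $|\mathbb E\,e(G)|\ge1/M$ over a box of integer points whose sides are all at least $U$. Then there is a positive integer $r\le M^{N^{O(1)}}$ such that $\|ra\|\le M^{N^{O(1)}}U^{-\ell}$ for every coefficient $a$ of degree $\ell$ in $G$.*

A *grid of side $K$* in $[L]^m$ is a map $\pi:[K]^m\to[L]^m$ of the form $\pi(j)=k+q\circ j$. Here $q$ is a vector of positive integers, and $\circ$ is the coordinatewise product. A composition of grids is a grid.

**Lemma 10.** *There is $c_0=c_0(m)$ with the following property. Let $N,K\ge2$ and $K^{N^{c_0}}\le L\le K^{2^N}$. Let $f$ be a real polynomial of degree at most $N$ in $m$ variables, and let $A\subset[L]^m$ have density $\alpha\ge1/K$. Then there are a grid $\pi$ of side $K$ and an integer polynomial $g$ of degree at most $N$ such that $\pi^{-1}(A)$ has density at least $\alpha/12$ and $|f\circ\pi-g|\le2$ on $[K]^m$.*

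*Proof.* Put $S=(N+1)^m$. Write $f=\sum_{\gamma\in\Lambda}a_\gamma k^\gamma$, where $\Lambda$ is downward closed in the coordinatewise order. Initially $\Lambda$ contains all exponents of degree at most $N$.

We proceed in rounds. Each round either finishes, or passes to a subgrid and removes a nonzero maximal element of $\Lambda$. A removal discards from $f$ an integer polynomial and an error of at most $1/S$. It lowers the density by at most $\alpha/2S$, and divides the side by at most $K^{N^{O(1)}}$. There are fewer than $S$ removals. So the density stays at least $\alpha/2$, and for large $c_0$ the side stays above every bound $K^{N^{O(1)}}$ needed below. We keep the names $f,A,L,\Lambda$ for the current objects.

Put $Q=\lfloor L/(8mK^2)\rfloor$. For $k\in\mathbb Z^m$ and $q\in\{1,\dots,Q\}^m$, let $\theta(k,q)$ list the nonconstant coefficients of $j\mapsto f(k+q\circ j)$:
$$\theta_\beta(k,q)=\sum_{\gamma\in\Lambda,\ \gamma\ge\beta}\binom\gamma\beta a_\gamma\,q^\beta k^{\gamma-\beta},\qquad\beta\in\Lambda\setminus\{0\}.$$
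Call $(k,q)$ *good* if $\|\theta_\beta(k,q)\|\le1/(2SK^N)$ for all $\beta$. These conditions define a box in the torus, of volume $V\ge(SK^N)^{-S}$. For a good pair, rounding all coefficients shows that $f(k+q\circ j)$ is within $1$ of an integer polynomial on $[K]^m$.

Let $M=K^{N^{O(1)}}$ be at least $K$ and large enough for Case 1.

*Case 1: every integer vector $h$ with $0<|h|_\infty\le M$ satisfies $\mathbb E_{k\in[L]^m}\big|\mathbb E_q\,e(h\cdot\theta(k,q))\big|\le1/M$.*

We use the Erdős–Turán–Koksma inequality [7, Thm. 1.21] in the following form. Suppose a finite multiset in a torus of dimension at most $S$ has Fourier coefficients of modulus at most $\epsilon$ for $0<|h|_\infty\le R$. Then its proportion in any box differs from the volume of that box by at most $2^S(2/R+(3R)^S\epsilon)$.

For $t\in[K]^m$ we have $\theta(k-q\circ t,q)=\Theta_t\,\theta(k,q)$, where $\Theta_t$ is the matrix of the shift $j\mapsto j-t$. It is unipotent, with integer entries of size at most $(2K)^N$. Let $A'\subset[L]^m$ have density at least $1/4K$. If $M\ge S(2K)^NR$, then the points $\Theta_t\theta(k,q)$ with $k\in A'$ satisfy the hypothesis above with $\epsilon=4K/M$. Choose first $R$ and then $M$, both $K^{N^{O(1)}}$, so that the error is at most $V/2$. Then
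$$V/2\ \le\ \Pr_{k\in A',\,q}\big[(k-q\circ t,\,q)\text{ is good}\big]\ \le\ 3V/2.\tag{1}$$

Let $A^\circ$ consist of the points of $A$ with all coordinates between $KQ$ and $L-1-KQ$. Its density is at least $\alpha/2-2mKQ/L\ge\alpha/4$. For $k\in A^\circ$, the grid of side $K$ with base $k-q\circ t$ and step $q$ lies in $[L]^m$.

Apply (1) to $A^\circ$ and every $t$. The good grids in $[L]^m$ contain at least $K^m(V/2)|A^\circ|Q^m$ points of $A$, counted with multiplicity. Applied to $[L]^m$ and $t=0$, (1) shows that there are at most $(3V/2)L^mQ^m$ such grids. So $A$ has density at least $\alpha/12$ on one of them. The total error is at most $2$, and we finish.

*Case 2: some $h$ violates the condition of Case 1.*

Put $F=h\cdot\theta$. Among all pairs $\beta\le\gamma$ with $h_\beta\ne0$ and $\gamma\in\Lambda$, choose one with $\ell=|\gamma|$ largest. Then $\gamma$ is maximal in $\Lambda$, and $F(k,q)$ has degree at most $\ell$. The coefficient of $q^\beta k^{\gamma-\beta}$ in $F$ is $h_\beta\binom\gamma\beta a_\gamma$.

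By Cauchy–Schwarz, some fixed $q'$ satisfies
$$\big|\mathbb E_{k,q}\,e\big(F(k,q)-F(k,q')\big)\big|\ge M^{-2}.$$
Subtracting $F(k,q')$ does not change the coefficient above, since $\beta\ne0$. Apply Lemma 9 with $U=Q$, and absorb $|h_\beta|\binom\gamma\beta$ into $r$. We obtain
$$1\le r\le Z,\qquad\|ra_\gamma\|\le ZL^{-\ell},\qquad Z=K^{N^{O(1)}}.$$

Pack $[L]^m$ with disjoint grids of step $(r,\dots,r)$ and side $L'=\lfloor L/(2mSKZ)\rfloor$. The uncovered part has density at most $mrL'/L\le\alpha/2S$. Pass to a grid on which $A$ is densest.

On this grid, $f$ is still supported on $\Lambda$. Since $\gamma$ is maximal, the coefficient of $j^\gamma$ is $r^\ell a_\gamma$, which is within $(Z/L)^\ell$ of an integer. Replacing it by that integer changes values by at most $(ZL'/L)^\ell\le1/S$. This removes $\gamma$ from $\Lambda$, as required. ∎

### 4.2 Zeros and common divisors

The next lemma keeps us away from the singularities of algebraic functions.

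**Lemma 11.** *Let $\Delta\ne0$ be a real polynomial of degree at most $N$ in $m$ variables, with $N\ge2$, and let $r\ge1$. For all $k\in[K]^m$ outside a set of density $N^{O(1)}r/K$, we have $|\Delta(k+w)|\ge|\Delta(k)|/2>0$ for every $w\in\mathbb C^m$ with $|w|_\infty\le r$.*

*Proof.* Consider each nonzero derivative $G=\partial^\beta\Delta$, including $\Delta$ itself, and each direction $i$. Discard the zeros of $G$. On each line in direction $i$ on which $G$ is not identically zero, also discard the points within $3mrN$ of a complex root of the restriction of $G$. By (F1), the total density discarded is $N^{O(1)}r/K$.

At a remaining point, the logarithmic derivative satisfies $|\partial_iG/G|\le1/(3mr)$. By induction, $|\partial^\beta\Delta(k)|\le(3mr)^{-|\beta|}|\Delta(k)|$. Taylor's formula gives $|\Delta(k+w)-\Delta(k)|\le(\exp(1/3)-1)|\Delta(k)|\le|\Delta(k)|/2$. ∎

For denominators, the usual bound on the number of divisors is too weak to give $\log\log n$. We use the following instead.

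**Lemma 12.** *Let $P,Q\in\mathbb Z[z]$ have degree at most $D$, where $D\geq1$. Suppose that $g(k)=\gcd(P(k),Q(k))$ always divides an integer $R\ne0$ with at most $\omega$ distinct prime factors. Let $M\ge2$ and $K\ge M^2$. Then, outside a subset of $[K]$ of density at most $4\exp(8D\sqrt\omega)/\sqrt M$, the function $g$ takes at most $M^D$ values.*

*Proof.* Dividing by a constant, we may assume that the coefficients of $P$ and $Q$ together have no common factor. Put $r(k)=\prod_pp^{\lceil v_p(g(k))/D\rceil}$. Then $r(k)\mid R$ and $g(k)\le r(k)^D$. It suffices to bound the density of $\{k:r(k)>M\}$.

The $k$ with $p^f\mid r(k)$ lie in at most $D$ classes modulo $p^f$. Indeed, at such points both $P$ and $Q$ have $p$-adic valuation greater than $D(f-1)$. Given $D+1$ of these points, pairwise incongruent modulo $p^f$, Lagrange interpolation would make all coefficients of $P$ and $Q$ divisible by $p$. So the $k$ with $r\mid r(k)$ lie in at most $D^{\omega(r)}$ classes modulo $r$, where $\omega(r)$ counts the distinct prime factors of $r$.

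If $r(k)>M$, then $r(k)$ has a prime factor above $M$ or a divisor in $(M,M^2]$. The first event has density at most $2\omega D/M$. The second has density at most
$$\sum_{r\mid R,\ M<r\le M^2}\frac{2D^{\omega(r)}}r\le\frac2{\sqrt M}\prod_{p\mid R}\Big(1+\frac{4D}{\sqrt p}\Big)\le\frac{2\exp(8D\sqrt\omega)}{\sqrt M}.$$
Since $\omega D\le\exp(8D\sqrt\omega)$, the claim follows. ∎

### 4.3 Following a derivation

Put $W=H^{1/E}$, and identify the input box with $[H]^m$. Call an input *bad* if it has a sporadic solution derivable in $T$ steps. For each bad input, fix such a solution and a derivation, padded to exactly $T$ steps.

An integer polynomial has *size $D$* if its degree is at most $D$ and its coefficients have absolute value at most $H^D$. A *$D$-chart for $t$ steps* consists of:

- a grid in $[H]^m$ of side $K\ge H^{1/D}$;
- a set $A\subset[K]^m$ of density at least $W^{-D}$, which the grid maps to bad inputs;
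- for each of the first $m+t$ positions of the derivation, polynomials $P,Q$ of size $D$ such that, for all $k\in A$, $Q(k)\ne0$ and the entry in that position is $P(k)/Q(k)$.

We work under the assumption
$$\exp\sqrt{\log H}\ \le\ W\ \le\ H^{1/D^c},\tag{2}$$
where $c=c(m)\ge2$ is large. It implies $D^c\le\sqrt{\log H}$, and hence
$$2^{D^{O(1)}}\le W\qquad\text{and}\qquad W^{D^{O(1)}}\le H^{1/D^{O(1)}}\tag{3}$$
whenever $c$ exceeds the sum of the implied exponents. None of the finitely many implied exponents below depends on $c$, so we may fix $c$ large enough for all of them.

**Lemma 13.** *Assume (2), $t<T$ and $D\ge m+d+t$. If there is a $D$-chart for $t$ steps, there is a $D^c$-chart for $t+1$ steps.*

*Proof.* The next step has at most $|\mathcal C|+D^{O(D)}\le W^2$ choices of operation and operand positions. Restrict $A$ to the most frequent choice. It then has density at least $\alpha=W^{-D-2}$.

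*Step (a).* The new entry is a quotient of polynomials of size $D^{O(1)}$, with denominator nonzero on $A$.

*Step (b).* Let the operand be $P/Q$. If $P=0$, the new entry is $1$. Otherwise cancel common factors. By (F3), the sizes remain $D^{O(1)}$. The new entry is $|Q(k)|/g(k)$, where $g(k)=\gcd(P(k),Q(k))$. We will make $g$ constant.

For each $i$, the ideal $(P,Q)\subset\mathbb Z[k]$ contains a nonzero polynomial $R_i$ of size $D^{O(1)}$ that does not involve $k_i$. Take the resultant in $k_i$, or $Q$ itself if neither polynomial involves $k_i$. Discard the lines in direction $i$ on which $R_i=0$.

On each other such line, Lemma 12 applies with $\omega\le D^{O(1)}\log H$. By (2), $\exp(8D\sqrt\omega)\le W^{D^{O(1)}}$. So some $M=W^{D^{O(1)}}$ makes the exceptional density at most $\alpha/4m$, and $M^2\le K$ by (3). Do this in every direction. By (F1) and (3), we retain a set $A'\subset A$ of density at least $\alpha/2$, on which $g$ takes at most $M^D$ values along every axis-parallel line.

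Let $A_v$ be the nonempty level sets of $g$ on $A'$, and let $\mathrm{pr}_i$ forget the $i$th coordinate. The Loomis–Whitney inequality [14] says that $|A_v|^{m-1}\le\prod_i|\mathrm{pr}_iA_v|$. Therefore
$$\sum_v|A_v|^{1-1/m}\le\frac1m\sum_i\sum_v|\mathrm{pr}_iA_v|\le M^DK^{m-1}.$$
Since $\sum_v|A_v|\ge\alpha K^m/2$, some $A_v$ has density at least $(\alpha/2M^D)^m=W^{-D^{O(1)}}$. On at least half of it, $Q$ has a fixed sign. There the new entry is $\pm Q/v$, with $v\le H^{D^{O(1)}}$.

*Step (c).* Let $\rho(k)$ be the root that is rounded. Clearing denominators gives $F(k,z)$ of size $D^{O(1)}$, with $F(k,\cdot)\ne0$ and $F(k,\rho(k))=0$ on $A$. Replace $F$ by the product of its distinct irreducible factors that involve $z$. These properties persist, by (F3). The polynomial $\Delta=\mathrm{Res}_z(F,\partial_zF)$ is nonzero. Up to sign, it is the leading coefficient of $F$ in $z$ times the discriminant.

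Put $L=\lfloor K^{1/4}\rfloor\ge H^{1/(5D)}$. Remove from $A$ the exceptional set of Lemma 11 for $\Delta$ and $r=L^2$, and pack $[K]^m$ with cubes of side $L$. By (3), what remains of $A$ has density at least $\alpha/2$ in some cube. Choose a remaining point $k_0$ in that cube.

Since $\Delta(k_0)$ is a nonzero integer, $|\Delta|\ge1/2$ on the polydisc of radius $L^2$ about $k_0$. So the roots of $F$ are at most $d$ holomorphic functions on its interior. The discriminant is at most $H^{D^{O(1)}}$ in modulus there, so the leading coefficient is at least $H^{-D^{O(1)}}$. Hence the roots are bounded by some $B=H^{D^{O(1)}}$. One of these functions, $\tilde\rho$, equals $\rho(k)$ on a subset of $A$ of density at least $\alpha/2d$ in the cube.

For $k$ in the cube, $\zeta\mapsto\tilde\rho(k_0+\zeta(k-k_0))$ is holomorphic for $|\zeta|<L$. By Cauchy's estimate, the Taylor polynomial of $\tilde\rho$ of degree $N$ has error at most $BL^{-N}$ on the cube. Choose $N=D^{O(1)}$ with $N\ge2$, $L^N\ge B$ and $2^N\ge2N^{c_0}$. Let $f$ be the real part of this Taylor polynomial. Then $|f|\le B+1$ on the cube, and $|f-\rho|\le1$ on our subset.

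Put $K'=\lfloor L^{1/N^{c_0}}\rfloor\ge H^{1/D^{O(1)}}$. By (3), $K'>N$ and $K'\ge2d/\alpha$. Also
$$(K')^{N^{c_0}}\le L\le(K')^{2N^{c_0}}\le(K')^{2^N}.$$
So Lemma 10 gives a grid $\pi$ of side $K'$ in the cube and an integer polynomial $g$. On a set of density at least $\alpha/24d$, the integer $\lfloor\rho(\pi(j))\rfloor-g(j)$ lies in $\{-3,\dots,3\}$. Restrict to its most frequent value, and add that value to $g$. The new entry is now $g(j)$.

We have $|g|\le B+6$ on $[K']^m$, so $g$ has size $D^{O(1)}$ by (F2). The earlier polynomials, composed with $\pi$, also have size $D^{O(1)}$. ∎

*Proof of Theorem 3.* Put $D_t=(m+d)^{c^t}$ and $C=(m+1)c^2$. Then $D_t\ge m+d+t$ and $D_T^c\le E\le\sqrt{\log H}$. So (2) holds for every $D_t$ with $t\le T$.

Suppose that more than $H^m/W$ inputs are bad. The identity grid then gives a $D_0$-chart for $0$ steps. Lemma 13 gives a $D$-chart for $T$ steps, with $D=D_T$. The outputs occupy one of at most $D^d\le W$ tuples of positions. Restrict $A$ to the most frequent one. On $A$, the chosen solution is then
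$$y(k)=\big(P_i(k)/Q_i(k)\big)_i ,$$
and the input $x(k)$ is an invertible affine function of $k$ over $\mathbb Q$.

For each polynomial $p$ of $\varphi$, form the polynomial $\big(\prod_iQ_i\big)^d\,p(x(k),y(k))$. Let $\Delta$ be the product of all the $Q_i$ and of those of these polynomials that are not identically zero. It has degree $D^{O(1)}$. By Lemma 11 with $r=1$, and by (3), there is $k\in A$ such that $\Delta$ has no zero on the real cube $k+[0,1]^m$.

On this cube, $y$ is defined and every $p(x(\cdot),y(\cdot))$ has constant sign, possibly zero. Since $\varphi$ holds at $k$, it holds throughout the cube. The steps of the grid are positive integers, so the image of the cube under $x(\cdot)$ contains the cell of $x(k)$. Expressing $y$ in terms of $x$ gives a section on that cell through the chosen solution. This contradicts the solution being sporadic. ∎

## 5 Conclusion

We have shown that a bounded number of single-output calls, implemented by rounding and combined with gcds and arbitrary tests, achieves asymptotically no more coverage than rational functions do. For equations without a rational-function solution, $\Omega(\log\log n)$ steps are needed to solve a non-negligible share of inputs. To go further, a synthesizer must generate loops or use other primitives.

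Two questions remain. We do not know whether $\log\log n$ is the best bound valid for all such equations. Our proof also does not cover unit-cost modular inverses, or a solver guaranteed to return the simplest rational in an interval.

## A Appendix for Section 4

We prove Lemma 9 by Vinogradov's bilinear method (see [13, Sect. 8.5]).

Let $J$ count the solutions in $\{1,\dots,P\}^{2s}$ of the system $\sum_{i\le s}u_i^j=\sum_{i>s}u_i^j$ for $1\le j\le\ell$. We use Hua's explicit mean value theorem [12], as stated in [22, Sect. 1]. For $P\ge2$, a positive integer $\tau$, and $s\ge\ell(\ell+1)/4+\tau\ell$,
$$J\le(7s)^{4s\tau}(\log P)^{2\tau}P^{2s-\ell(\ell+1)/2+\eta},\qquad\eta=\tfrac12\ell(\ell+1)(1-1/\ell)^\tau .$$
Take $\tau=3N^2$ and $s=4N^3$, so that $\eta\le2^{-N}$. For $2\le P\le M^{2^N}$, we have $P^\eta\le M$ and $\log P\le M^{N+1}$. Hence
$$J/P^{2s}\le M^{N^{O(1)}}P^{-\ell(\ell+1)/2}.\tag{4}$$
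For $\ell=1$, this bound is trivial.

*Proof of Lemma 9.* We may assume that $U$ exceeds any bound $M^{N^{O(1)}}$ that we need, since otherwise $r=1$ works.

**One variable, on an interval of exactly $U$ points.** Let $a$ be the coefficient of degree $\ell$, and put $P=\lfloor\sqrt{U/4M}\rfloor$. Shifting the interval by $uv$, with $1\le u,v\le P$, changes the average by at most $1/2M$. So for some $z_0$,
$$\sigma:=\big|\mathbb E_{u,v}\,e(G(z_0+uv))\big|\ge1/2M .$$
Write $G(z_0+uv)=\sum_ja_ju^jv^j$, where $a_\ell=a$.

Let $\nu$ be the distribution of $\big(\sum_{i\le s}u_i^j-\sum_{i>s}u_i^j\big)_{1\le j\le\ell}$ for uniform $u_i\in\{1,\dots,P\}$. It is supported on $\mathcal B=\{\lambda\in\mathbb Z^\ell:|\lambda_j|\le sP^j\}$. By Cauchy–Schwarz, $\nu(\lambda)\le\nu(0)=J/P^{2s}$. Two applications of Hölder's inequality give
$$\sigma^{2s}\le\sum_\lambda\nu(\lambda)\Big|\mathbb E_u\,e\Big(\sum_ja_j\lambda_ju^j\Big)\Big|,$$
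$$\sigma^{4s^2}\le\nu(0)\sum_{\lambda\in\mathcal B}\Big|\mathbb E_u\,e\Big(\sum_ja_j\lambda_ju^j\Big)\Big|^{2s}\le\nu(0)^2\sum_{\mu\in\mathcal B}\Big|\sum_{\lambda\in\mathcal B}e\Big(\sum_ja_j\lambda_j\mu_j\Big)\Big| .$$

The last sum is a product over $j$. Bound the factor for each $j<\ell$ by $(3sP^j)^2$, and put $V=sP^\ell$. By (4),
$$V^{-2}\sum_{|\mu|\le V}\min\big(3V,\|a\mu\|^{-1}\big)\ge M^{-N^{O(1)}}.$$
If $|a-b/r|\le r^{-2}$ with $\gcd(b,r)=1$, the standard splitting into blocks of length $r$ bounds this sum by $O\big((V/r+1)(V+r\log2r)\big)$. So there is $Z=M^{N^{O(1)}}$ such that every such approximation with $r\le V^2$ satisfies
$$\frac1r+\frac1V+\frac r{V^2}>\frac3Z .$$

We may assume $V>Z$. Dirichlet's theorem gives such an approximation with $r\le V^2/Z$ and $|ra-b|\le Z/V^2$. The last display then forces $r<Z$. Finally, $V^2\ge(U/16M)^\ell$, so $\|ra\|\le M^{N^{O(1)}}U^{-\ell}$.

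**The general case.** Put $U'=\lfloor U/(8mNM)\rfloor$, and let $G_\ell$ be the homogeneous part of $G$ of degree $\ell$. Let $w$ be a vector with coordinates in $\{0,\dots,N\}$. Shifting the box by $zw$, with $z\in[U']$, changes the average by at most $1/2M$. So some point $k$ satisfies
$$\big|\mathbb E_{z\in[U']}\,e(G(k+zw))\big|\ge1/2M .$$
The coefficient of $z^\ell$ here is $G_\ell(w)$. The one-variable case gives $r_w\le M^{N^{O(1)}}$ with $\|r_wG_\ell(w)\|\le M^{N^{O(1)}}U^{-\ell}$.

There are $N^{O(1)}$ vectors $w$. By (F2) applied to $G_\ell$, the integer $r=(N!)^{2m}\prod_wr_w$ has the required properties. ∎
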